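# Noise Turns the Communication Efficient Regularizer into a Fractional Preconditioner

Claude

*Autonomous unpublished manuscript*

The communication efficient regularizer (CER) of Zhao et al. makes every worker send a vector with a single, greedily placed jump. For a stochastic gradient, the jump sits at the extremum of a random walk, so its position is decided mostly by noise. We ask what the server learns by averaging such messages. The answer depends on one entry of the CER matrix. On Gaussian least squares with a smooth solution, the published matrix has worst-case error $\Theta(\log^{-4}N)$ after $N$ messages. Changing a corner entry from $0$ to $1$ gives $O(N^{-1/2})$, uniformly in the dimension. The reason is an exact formula: the mean update is a preconditioned gradient, and the preconditioner has eigenvalue $\Theta(|k|^{-3/2})$ at frequency $k$. No one-jump rule with the same second moment improves on this at all frequencies by more than a constant. We deduce the rate $N^{-\alpha/(\alpha+1)}$ for solutions of smoothness $\alpha$, which is optimal up to a logarithm for the message length. For $1/2\le\alpha\le3/4$, we extend it to all smooth convex objectives with white gradient noise.

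Additional Key Words and Phrases: Distributed optimization, biased compression, total variation, random walks, convergence rate.

## 1 INTRODUCTION

Consider a parameter server system in which $W$ workers solve

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_a F(x;a).$$

Two examples are studied in this paper.

- In least squares, a worker draws one instance $(a,y)$ and obtains the stochastic gradient $(\langle a,x\rangle-y)a$.
- For a general smooth convex $f$, a worker obtains $\nabla f(x)$ plus white Gaussian noise.

Zhao et al. [16] shorten the messages by forcing the entries of every update to form clusters. Let $Q$ be the $d\times d$ matrix with $1$ on the diagonal and $-1$ just above it. Their basic round has three steps.

(1) The server broadcasts $x_t$.

(2) Each worker computes a stochastic gradient $g$ and returns the minimizer of $\langle g,u\rangle+\frac1{2\eta}\|Qu\|_1^2$.

(3) The server adds the average of these vectors to $x_t$.

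The vector in step (2) has one jump, located where the partial sums of $g$ are largest in absolute value. It is a biased and discontinuous function of $g$, and the discarded part of $g$ is never fed back. In both examples, the noise in $g$ is about $\sqrt d$ times longer than the signal. **What does the server learn from jumps that are placed mostly by noise, and how fast?**

We answer this for $Q$ and for the *twisted* matrix $\tilde Q$, obtained by changing the entry $(d,1)$ of $Q$ from $0$ to $1$. Write $N=WT$ for the number of messages in $T$ rounds. The contributions are as follows.

- We compute the mean update of $\tilde Q$ exactly. It multiplies frequency $k$ of the gradient by $\Theta(|k|^{-3/2})$, whereas a uniformly random jump gives $\Theta(k^{-2})$. The greedy order is the best possible (Theorem 1 and Proposition 1).
- We obtain sharp dimension-free rates for $\tilde Q$ on least squares (Theorem 2), and dimension-free rates for general smooth convex objectives (Theorem 3). On Sobolev balls they meet the communication lower bound up to a logarithm.
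- We show that the published $Q$ has the exact rate $\log^{-4}N$ on a class where $\tilde Q$ achieves $N^{-1/2}$ (Theorem 4).

Section 2 discusses earlier work. Section 3 defines the method, and Section 4 gives its mean update. Section 5 states the convergence rates. Section 6 counts bits, and Section 7 concludes. The longer proofs are in the appendix.

## 2 RELATED WORK

### 2.1 Methods with biased compression

Averaging biased messages can diverge [5]. The standard remedy is error feedback, whose guarantees are expressed through a worst-case contraction parameter [4, 12]. For the twisted step, this parameter is of order $d^{-2}$, and the total noise variance is of order $d$. Such guarantees therefore become vacuous as $d$ grows. The $O(1/\sqrt T)$ bound stated in [16] is also polynomial in $d$. It assumes bounded noise and bounded Bregman distances, and we do not use it. In comparison, our bounds contain no $d$, and our workers keep no memory.

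### 2.2 Methods in which noise acts as a preconditioner

It is known that Gaussian data linearize the signed regressor algorithm [7], and that noise gives signSGD a diagonal preconditioner [15]. Gaussian smoothing of a maximum underlies the analysis of perturbed leaders [1], and averaging smooths decision stumps [6]. Boundary terms in Stein's identity measure the cost of model search [13]. We borrow this general mechanism. What is new is the evaluation of the preconditioner for one-jump updates and the rates that follow from it. The evaluation uses the cyclic shift argument of Spitzer [11] and Vervaat [14].

### 2.3 Methods for estimation with few bits

Purpose-built protocols attain the exponent $\alpha/(\alpha+1)$ in the white noise model [17] and in density estimation [2]. They quantize selected coefficients in a Fourier or wavelet basis. We do not claim this exponent as new, and our benchmark in Section 6 applies the Fisher information method of [3]. We show that the exponent is reached by plain averaging of one greedy rule, which is the same for every worker and every $\alpha$.

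## 3 DISTRIBUTED OPTIMIZATION WITH THE TWISTED REGULARIZER

### 3.1 Notations

- The dimension is $d\ge2$. The $i$-th entry of $x$ is $x^i$, $\|x\|$ is the Euclidean norm, and $\|x\|_G^2=x^\top Gx$.
- $\xi$ is a standard Gaussian vector, $\varphi$ is its density, and $S_j=\xi^1+\dots+\xi^j$, with $S_0=0$.
- $\mathbb E[X;\mathcal A]$ means $\mathbb E[X1_{\mathcal A}]$.
- $c$ and $C$ are positive absolute constants that may change between lines. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

### 3.2 Closed form of the update

We rescale the two regularizers, which only rescales $\eta$. For $1\le j\le d$, define the following atoms, whose first $j$ entries are positive.

| Matrix | Norm | Atom $v_j$ |
|---|---|---|
| $Q$ | $\sqrt d\,\lVert Qu\rVert_1$ | $d^{-1/2}(1,\dots,1,0,\dots,0)$ |
| $\tilde Q$ | $\frac{\sqrt d}{2}\lVert\tilde Qu\rVert_1$ | $d^{-1/2}(1,\dots,1,-1,\dots,-1)$ |

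In both cases the norm of $\sum_j\kappa_jv_j$ is $\sum_j|\kappa_j|$, and the unit ball has Euclidean radius one. We write $\|\cdot\|_{\rm TV}$ for the twisted norm.

In the coordinates $\kappa$, step (2) is steepest descent in $\ell_1$, that is, the Gauss–Southwell rule [10]. Its solution is $-\eta J(g)$, where

$$J(g)=\langle g,v_\tau\rangle v_\tau,\qquad \tau=\operatorname*{argmax}_{j}|\langle g,v_j\rangle| .$$

The method is thus

$$x_0=0,\qquad x_{t+1}=x_t-\frac\eta W\sum_{w=1}^W J\big(g_t^{(w)}\big). \tag{1}$$

Note that $J(rg)=rJ(g)$ for every real $r$. Put $M(g)=\max_j|\langle g,v_j\rangle|$. For both matrices, Doob's inequality gives $1\le\mathbb EM(\xi)^2\le16$ and $\mathbb EM(\xi)^4\le C$.

### 3.3 Symmetry of the twisted regularizer

Let $Ux=(-x^d,x^1,\dots,x^{d-1})$. This orthogonal map permutes the $2d$ twisted atoms $\pm v_j$ in a single cycle. Its eigenvectors are

$$e_k=d^{-1/2}\big(e^{\mathrm i\pi k(l-1/2)/d}\big)_{l=1}^d,\qquad k\text{ odd},\ -d<k\le d,$$

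with distinct eigenvalues $e^{-\mathrm i\pi k/d}$. All sums over $k$ use this range. Write $\hat x(k)=e_k^*x$. Summing a geometric series gives, for every $j$,

$$|\hat v_j(k)|^2=\gamma_k:=\frac1{d^2\sin^2(\pi k/2d)}\asymp k^{-2}. \tag{2}$$

We measure smoothness by the antiperiodic Sobolev norm $\|x\|_{(\alpha)}^2=\sum_k|k|^{2\alpha}|\hat x(k)|^2$. In particular, $\|x\|_{(1)}\le\frac d2\|\tilde Qx\|$.

## 4 THE MEAN UPDATE

The central object is the matrix

$$H=\mathbb E\big[J(\xi)\xi^\top\big].$$

For Gaussian least squares, the mean of $J(g)$ is exactly $H\nabla f(x)$. For additive white noise, this holds to first order (Lemma 2).

Let $D_n=\max_{0\le l\le n}|2S_l-S_n|$. Let $B_j$ be the range (maximum minus minimum) of an independent Gaussian walk of length $j$ conditioned to end at zero.

**Theorem 1.** *For $\tilde Q$, we have $He_k=\lambda_ke_k$, where*

$$\lambda_k=\gamma_k\Big(1+\sum_{j=1}^{d-1}c_j\Big(1-\cos\frac{\pi kj}d\Big)\Big),\qquad c_j=\frac{d\;\mathbb E[D_{d-j};\,B_j\le D_{d-j}]}{\sqrt{2\pi}\,j^{3/2}\,(d-j)} .$$

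*Consequently, $\lambda_k\asymp|k|^{-3/2}$ uniformly in $d$ and $k$.*

The proof is in the appendix.

**Remark 1.** Up to constants, $H$ is the fractional power $(d^2\tilde Q^\top\tilde Q)^{-3/4}$. The term $1$ in the formula is what a uniformly random jump would give. The sum comes from near ties, at which a small signal moves the jump by $j$ positions. Near ties amplify frequency $k$ by $\sqrt{|k|}$.

No other choice of position and height does uniformly better.

**Proposition 1.** *Let $h\in\mathbb R$ and $\tau\in\{1,\dots,d\}$ have any joint law with $\xi$, with $\mathbb Eh^2\le16$. For the twisted atoms, put $H'=\mathbb E[hv_\tau\xi^\top]$. Then $\min_k|k|^{3/2}\operatorname{Re}(e_k^*H'e_k)\le C$.*

*Proof.* Let $P$ be the real symmetric matrix with $Pe_k=|k|^{1/2}e_k$. By (2), $\|Pv_j\|^2\lesssim\log d$. Hence

$$\sum_k|k|^{1/2}\operatorname{Re}(e_k^*H'e_k)=\mathbb E[h\langle Pv_\tau,\xi\rangle]\le4\big(\mathbb E\max_j\langle Pv_j,\xi\rangle^2\big)^{1/2}\lesssim\log d .$$

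The claim follows because $\sum_k|k|^{-1}\gtrsim\log d$. □

## 5 CONVERGENCE RATE

### 5.1 Assumptions

Each result uses one of two models. The randomness is independent across workers and rounds.

**Assumption 1.** *An instance is $(a,y)$ with $a\sim\mathcal N(0,I)$ and $y=\langle a,x_*\rangle+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $a$. The stochastic gradient is $(\langle a,x\rangle-y)a$, so that $f(x)-f(x_*)=\frac12\|x-x_*\|^2$.*

**Assumption 2.** *The function $f$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x_*$. The stochastic gradient is $\nabla f(x)+\sigma\xi$.*

### 5.2 Useful lemmas

Both lemmas hold for $Q$ and for $\tilde Q$.

**Lemma 1.** *There is a measure $\Lambda$ on $\mathbb R^d$ with symmetric positive semidefinite values such that*

$$\int F\,d\Lambda=\mathbb E\big[J(\xi)\,(F(\xi)\xi-\nabla F(\xi))^\top\big]$$

*for all smooth $F$ with $|F(x)|+\|\nabla F(x)\|=O(e^{\|x\|^2/4})$. Moreover, $H$ is symmetric and $0\prec\mathbb E[v_\tau v_\tau^\top]\preceq H\preceq16I$, where $\tau=\tau(\xi)$.*

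*Proof.* The function $M^2/2$ is convex and piecewise quadratic, with gradient $J$ almost everywhere. Its distributional Hessian is a positive semidefinite measure of polynomial growth, with absolutely continuous part $v_\tau v_\tau^\top$. Multiply this measure by $\varphi$ to obtain $\Lambda$, and integrate by parts. Taking $F=1$ gives $H=\Lambda(\mathbb R^d)$. Every atom is selected with positive probability, and $\operatorname{tr}H=\mathbb EM(\xi)^2\le16$. □

**Lemma 2.** *Let $\bar J(p)=\mathbb EJ(p+\sigma\xi)$. If $\ell\ge1$ and $\ell\|p\|^2\le\sigma^2$, then*

$$\|\bar J(p)-Hp\|_{H^{-1}}\le\frac{2\ell\|p\|^2}{\sigma^2}\|p\|_H+Ce^{-\ell/32}\|p\| .$$

The proof is in the appendix.

### 5.3 Polynomial rates for the twisted regularizer

For least squares, we obtain the error at every individual $x_*$.

**Theorem 2.** *Under Assumption 1, run (1) with $\tilde Q$, $\eta\le1/32$ and $s=\eta T$. Then*

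$$\mathbb E\|x_T-x_*\|^2=\sum_k(1-\eta\lambda_k)^{2T}|\hat x_*(k)|^2+\mathcal V,$$

*where $\mathcal V\ge0$. For $s\ge1$, we have $\mathcal V\gtrsim\sigma^2s\min\{s^{1/3},\sqrt d\}/N$. For $1\le s\le cN^{3/4}$, we have $\mathcal V\lesssim(\sigma^2+\|x_*\|^2)s^{4/3}/N$.*

**Corollary 1.** *Let $\sigma=1$ and $\alpha>0$, and let $N$ exceed a constant depending only on $\alpha$.*

(a) *If $\|x_*\|_{(\alpha)}\le1$, $s=N^{3/(4\alpha+4)}$ and $T\ge32s$, the expected squared error is at most $C_\alpha N^{-\alpha/(\alpha+1)}$.*

(b) *If $\|x_*\|_{\rm TV}\le1$, $s=\sqrt N$ and $T\ge32s$, it is at most $CN^{-1/3}$.*

(c) *If $x_*=v_j$ and $d\ge4N^{1/3}$, it is at least $cN^{-1/3}$ for every $\eta\le1/32$.*

**Remark 2.** Every update has two clusters. Nevertheless, by (b) and (c), a solution with two clusters is as hard for the method as any point of the regularizer's ball. Under noise, the method favors smooth solutions over clustered ones.

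The rates extend beyond quadratic objectives.

**Theorem 3.** *Let Assumption 2 hold. Suppose that $\|x_*\|_{(\alpha)}\le R$ with $\frac12\le\alpha\le\frac34$, or that $\|x_*\|_{\rm TV}\le R$ and $\alpha=\frac12$. Let $\beta\in(0,1)$ and $\sigma^2\ge C_\beta L^2R^2\log N$. Put*

$$s=\min\big\{cT,\ (L^2R^2N/\sigma^2)^{3/(4\alpha+4)}\big\},$$

*and suppose $s\ge1$. Run (1) with $\tilde Q$ and $\eta=s/(LT)$. With probability at least $1-\beta$,*

$$f\Big(\frac1T\sum_{t<T}x_t\Big)-f(x_*)\le\frac{CLR^2}\beta\Big[T^{-4\alpha/3}+\Big(\frac{\sigma^2}{L^2R^2N}\Big)^{\alpha/(\alpha+1)}\Big].$$

If $\sigma$ is below the required level, the workers can add Gaussian noise to reach it.

### 5.4 Logarithmic rate for the original regularizer

With the convention $x^0=x^{d+1}=0$, let

$$\mathcal X=\Big\{x:\ d^2\sum_{i=0}^d(x^i-x^{i+1})^2\le1\Big\}.$$

Every $x\in\mathcal X$ has $\|x\|_{(1)}\le1$, so $\tilde Q$ achieves $O(N^{-1/2})$ on $\mathcal X$.

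**Theorem 4.** *Let Assumption 1 hold with $\sigma=1$, and let $N\ge C$ and $d\ge C\log^2N$. Run (1) with $Q$.*

(a) *There is $x_*\in\mathcal X$ such that, with probability at least $1/2$, every linear combination $x$ of the $N$ messages satisfies $\|x-x_*\|^2\ge c\log^{-4}N$.*

(b) *If $\eta=N^{1/4}/T\le1/16$, then $\mathbb E\|x_T-x_*\|^2\le C\log^{-4}N$ for every $x_*\in\mathcal X$.*

**Remark 3.** Part (a) does not depend on the step sizes or on where the gradients are evaluated. It therefore also covers the server iterates of the linearly coupled Algorithm 1 of [16].

The proofs of these results are in the appendix.

## 6 CODING STRATEGY

A message consists of $\tau$ and the height $h=\langle g,v_\tau\rangle$. Round $h$ without bias to a neighboring multiple of $\sigma$. This preserves the mean update and adds at most $\sigma^2/4$ to $\mathbb Eh^2$, so the upper bounds are unchanged up to constants.

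In the proofs of Corollary 1(a,b) and Theorem 3, we have $\mathbb Eh^2\lesssim\sigma^2$ (in the latter, until the stopping time). Hence some height exceeds $N\sigma$ in absolute value with probability $O(1/N)$. In that case the worker signals an overflow and the server outputs $0$. This adds $O(1/N)$ to the error in Corollary 1 and to the failure probability in Theorem 3. Thus $\log_2(dN)+O(1)$ bits per message suffice.

We compare with all *sequential $b$-bit protocols*. In such a protocol, each of $N$ messages has $b$ bits and is computed from one fresh observation, the earlier messages and independent randomness. The decoder is arbitrary.

**Proposition 2.** *Consider Assumption 1, or Assumption 2 with $f(x)=\frac12\|x-x_*\|^2$. Let $n=bN/\sigma^2\ge1$ and $d\ge3n^{1/(2\alpha+2)}$. For every sequential $b$-bit protocol, there is $x_*$ with $\|x_*\|_{(\alpha)}\le1$ on which the squared error is at least $c_\alpha n^{-\alpha/(\alpha+1)}$ with probability at least $1/96$.*

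*Proof.* We follow [3], conditioning on any shared randomness. For an event $\mathcal A$, Jensen's inequality gives $\|\mathbb E[\xi\mid\mathcal A]\|^2\le2\log(1/\mathbb P(\mathcal A))$. Hence $\mathbb E\|\mathbb E[\xi\mid Z]\|^2\le2b$ for every $b$-bit variable $Z$.

The score of one observation is $-\xi/\sigma$ in the second model and $\epsilon a/\sigma^2$ in the first. In the first model, condition also on $\epsilon$. In either model, each message has conditional Fisher information of trace at most $2b/\sigma^2$. The whole transcript has trace at most $2n$.

Let $K$ be the least even integer with $K^{2\alpha+2}\ge n$. Take a real orthonormal basis of the $K$ frequencies $|k|<K$. In this basis, the cube of half-width $K^{-\alpha-1/2}$ lies in the Sobolev ball. The van Trees inequality with the product $\cos^2$ prior [3, 8] bounds the Bayes risk from below by

$$\frac{K^2}{2n+\pi^2K^{2\alpha+2}}\ge\frac{K^{-2\alpha}}{12}.$$

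Projecting the output onto the cube does not increase the loss, and makes it at most $4K^{-2\alpha}$. The loss is therefore at least $K^{-2\alpha}/24$ with probability at least $1/96$. □

When $d$ is polynomial in $N$ and satisfies this lower bound, we have $b=O(\log N)$. Corollary 1(a) and the noise term of Theorem 3 on Sobolev balls are then optimal within a factor $O(\log N)$.

## 7 CONCLUSION

With stochastic gradients, averaging CER steps is preconditioned gradient descent. The published matrix almost never places a jump near the first coordinate, which makes its rate logarithmic. Changing one entry makes the jump position of pure noise uniform and gives a preconditioner of the best possible order.

Our finite-dimensional bounds require isotropic Gaussian features or noise. The corresponding preconditioner for a general covariance remains to be determined.

## APPENDIX

**Proof to Theorem 1:**

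*Symmetry.* Partition $\mathbb R^d$, up to a null set, into $2d$ cones according to which signed atom maximizes the inner product with $\xi$. Since $\sqrt d\langle\xi,v_j\rangle=2S_j-S_d$, the cone of $v_d$ is

$$\mathcal A_d=\{0\le S_l\le S_d\text{ for all }l\le d\}.$$

The other cones are its images under the powers of $U$. The variable $D_d=\sqrt dM(\xi)$ is invariant under $U$ and equals $S_d$ on $\mathcal A_d$. The same holds in every dimension $n\ge1$, so for nonnegative $\phi$,

$$\mathbb E[\phi(S_n);\mathcal A_n]=\frac1{2n}\mathbb E\phi(D_n). \tag{3}$$

Put $\mu=d^{-1/2}\mathbb E[S_d\,\xi;\mathcal A_d]$. Then $H=\sum_{j=1}^{2d}U^jv_d\mu^\top U^{-j}$. This matrix commutes with $U$, so each $e_k$ is an eigenvector, with

$$\lambda_k=2d\,(e_k^*v_d)(\mu^\top e_k). \tag{4}$$

*Boundary terms.* For $1\le j<d$, the cone $\mathcal A_d$ has a facet in $\{S_j=0\}$ and a facet in $\{S_{d-j}=S_d\}$. Their inner unit normals are $j^{-1/2}\mathbf 1_{[1,j]}$ and $j^{-1/2}\mathbf 1_{[d-j+1,d]}$. Reversing the coordinates exchanges these two facets and preserves $S_d$. Since $\xi\varphi=-\nabla\varphi$, the divergence theorem gives

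$$\sqrt d\,\mu=\frac{\mathbf 1}{2d}+\sum_{j=1}^{d-1}q_j\big(\mathbf 1_{[1,j]}+\mathbf 1_{[d-j+1,d]}\big),\qquad q_j=\frac{\mathbb E[S_d1_{\mathcal A_d}\mid S_j=0]}{\sqrt{2\pi j}} .$$

We have $\mathbf 1_{[1,j]}=\frac{\sqrt d}2(I-U^j)v_d$ and $\mathbf 1_{[d-j+1,d]}=\frac{\sqrt d}2(I-U^{-j})v_d$. Substituting into (4) gives the stated formula with $c_j=2dq_j$.

*Evaluation of $q_j$.* Given $S_j=0$, the walk consists of a bridge of length $j$ followed by an independent walk $S'$ of length $n=d-j$. The event $\mathcal A_d$ says that the bridge stays in $[0,S_n']$ and that $S'$ satisfies $\mathcal A_n$.

Cyclic shifts of the bridge increments preserve their law and the range. Almost surely, exactly one of the $j$ shifts has nonnegative partial sums, namely the one starting at the minimum. Hence the bridge stays in $[0,z]$ with probability $\mathbb P(B_j\le z)/j$. Together with (3), this gives

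$$q_j=\frac1{\sqrt{2\pi j}}\cdot\frac1j\cdot\frac1{2n}\,\mathbb E[D_n;B_j\le D_n],$$

as claimed.

*Upper bound.* Since $\mathbb ED_n\le4\sqrt n$, we have $c_j\lesssim d\,j^{-3/2}(d-j)^{-1/2}$. The terms with $j>d/2$ sum to $O(1)$. The other terms contribute at most

$$C\sqrt d\sum_{j\ge1}j^{-3/2}\min\{1,(kj/d)^2\}\lesssim\sqrt{|k|}.$$

*Lower bound.* Representing the bridge as $S_l-\frac ljS_j$ shows that $\mathbb EB_j\le3\,\mathbb E\max_{l\le j}|S_l|\le6\sqrt j$. Thus $\mathbb P(B_j\le\sqrt n/2)\ge1/2$ for $j\le d/2000$. This also holds for $j=1$, because $B_1=0$. Since $D_n\ge|S_n|$, we have $\mathbb P(D_n\ge\sqrt n/2)\ge1/2$. Hence $c_j\gtrsim\sqrt d\,j^{-3/2}$ for these $j$.

Let $m=\max\{1,\lfloor d/(2000|k|)\rfloor\}\asymp d/|k|$. For $j\le m$, we have $1-\cos(\pi kj/d)\ge2(kj/d)^2$. These terms contribute at least $c\sqrt d\,(k/d)^2m^{3/2}\gtrsim\sqrt{|k|}$. Now (2) finishes the proof. □

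For later use, splitting the sum at $|k|=s^{2/3}$ gives

$$\Sigma(s):=\sum_kk^{-2}\min\{|k|^{3/2},s\}\asymp\min\{s^{1/3},\sqrt d\}\qquad(s\ge1). \tag{5}$$

**Proof to Lemma 2:**

By scaling, take $\sigma=1$. Write $p=\rho\bar p$ with $\|\bar p\|=1$, and put $z=\langle\bar p,\xi\rangle$. A change of measure and the oddness of $J$ give

$$\bar J(p)-Hp=\mathbb E\big[J(\xi)\big(e^{-\rho^2/2}\sinh\rho z-\rho z\big)\big].$$

The scalar factor equals $z\chi(z)-\chi'(z)$, where $\chi(z)=\int_0^\rho(e^{-t^2/2}\cosh tz-1)\,dt$. By Lemma 1, $\bar J(p)-Hp=(\int\chi\,d\Lambda)\bar p$. The Cauchy–Schwarz inequality for $\Lambda$ then yields

$$\|\bar J(p)-Hp\|_{H^{-1}}^2\le\bar p^\top\Big(\int\chi^2\,d\Lambda\Big)\bar p .$$

If $z^2\le\ell$, then $|\rho z|\le1$ and $|\chi|\le2\ell\rho^3$. For all $z$, we have $|\chi|\le\rho e^{|z|}$. Therefore

$$\chi^2\le4\ell^2\rho^6+C\rho^2e^{-\ell/16}e^{z^2/8}.$$

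The first term contributes $4\ell^2\rho^4\|p\|_H^2$. For the second, Lemma 1 and Cauchy–Schwarz give

$$\bar p^\top\Big(\int e^{z^2/8}d\Lambda\Big)\bar p=\tfrac34\,\mathbb E\big[\langle\bar p,J(\xi)\rangle\,ze^{z^2/8}\big]\le C .$$

Taking square roots proves the lemma. □

**Proof to Theorem 2:**

Let $\delta_t=x_t-x_*$. By homogeneity, $J(g)=(\langle a,\delta_t\rangle-\epsilon)J(a)$, which has conditional mean $H\delta_t$. Hence

$$\delta_{t+1}=(I-\eta H)\delta_t-\eta\zeta_t, \tag{6}$$

where the $\zeta_t$ are martingale differences. By (2), $|\widehat{J(a)}(k)|^2=\gamma_kM(a)^2$. The part of $J(g)$ containing $\epsilon$ is uncorrelated with the rest, and $\mathbb E[\langle a,\delta\rangle^2M(a)^2]\lesssim\|\delta\|^2$ by Cauchy–Schwarz. Thus

$$\frac{\gamma_k\sigma^2}W\le\mathbb E|\hat\zeta_t(k)|^2\lesssim\frac{\gamma_k(\sigma^2+\mathbb E\|\delta_t\|^2)}W .$$

Unrolling (6) gives the stated identity, with

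$$\mathcal V=\eta^2\sum_{t<T}\sum_k(1-\eta\lambda_k)^{2(T-1-t)}\,\mathbb E|\hat\zeta_t(k)|^2 .$$

Define

$$V:=\frac{\eta^2}W\sum_k\gamma_k\sum_{t<T}(1-\eta\lambda_k)^{2t}\overset{①}{\asymp}\frac{\eta^2}W\sum_k\gamma_k\min\Big\{T,\frac1{\eta\lambda_k}\Big\}\overset{②}{\asymp}\frac{s\,\Sigma(s)}N .$$

Here ① uses $\eta\lambda_k\le1/2$, and ② uses Theorem 1. The lower bound follows from $\mathcal V\ge\sigma^2V$ and (5).

For the upper bound, let $X=\max_{t\le T}\mathbb E\|\delta_t\|^2$, which is finite. The same identity at each earlier time gives $X\le\|x_*\|^2+CV(\sigma^2+X)$. If $s\le cN^{3/4}$, then $CV\le1/2$, and so $X\le2\|x_*\|^2+\sigma^2$. Finally, $\mathcal V\le CV(\sigma^2+X)$. □

**Proof to Corollary 1:**

The first term in Theorem 2 is at most $\sum_k\exp(-cs|k|^{-3/2})|\hat x_*(k)|^2$. In (a), this is at most $C_\alpha s^{-4\alpha/3}$. In (b), we have $|\hat x_*(k)|^2\le\gamma_k$, so it is at most $C\Sigma(s)/s\lesssim s^{-2/3}$. The stated choices of $s$ balance these terms with $s^{4/3}/N$.

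For (c), if $s\le\sqrt N$, then $(1-\eta\lambda_k)^{2T}\ge c$ for $|k|\ge N^{1/3}$. By (2), these frequencies contribute at least $cN^{-1/3}$. If $s>\sqrt N$, then $\mathcal V\gtrsim N^{-1/3}$. □

**Proof to Theorem 3:**

Rescale so that $L=R=1$. Let $\theta=s^{1-4\alpha/3}$, so that $1\le\theta\le s^{1/3}$. Define

$$G=(H+s^{-1}I)^{-1},\quad\delta_t=x_t-x_*,\quad\Phi_t=\|\delta_t\|_G^2,\quad\Delta_t=f(x_t)-f(x_*),\quad\mathcal E_t=\Phi_t+\theta\Delta_t .$$

By Theorem 1, the eigenvalues of $G$ are of order $\min\{|k|^{3/2},s\}\le\theta|k|^{2\alpha}$. Hence $\Phi_0\lesssim\theta$ in the Sobolev case. In the TV case, the same bound follows from (2) and (5). Since $\Delta_0\le1/2$, we have $\mathcal E_0\lesssim\theta$.

Let $A\ge1$ be fixed below, and let $\nu$ be the first time at which $\mathcal E_t>A\theta$. Consider $t<\nu$ and drop the index $t$. Put $p=\nabla f(x)$, so that $\|p\|^2\le2\Delta\le2A$. Write

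$$x_{t+1}=x-\eta(Hp+r+\zeta),\qquad r=\bar J(p)-Hp,$$

where $\zeta$ has conditional mean zero.

*The remainder.* Fix a small $\varepsilon>0$. Apply Lemma 2 with $\ell$ a sufficiently large multiple of $\log N$. Since $s\le N$, taking $C_\beta$ large in terms of $A$ and $\varepsilon$ ensures that

$$\|r\|_{H^{-1}}\le\varepsilon\|p\|\big(\|p\|_H+s^{-1/2}\big).$$

Let $Z=\|p\|^2+\theta\|p\|_H^2+\theta/s$, and assume $\varepsilon\sqrt{2A}\le1$. Using $\|G\delta\|_H^2\le\Phi\le A\theta$, $G\preceq H^{-1}$ and $I\preceq16H^{-1}$, we obtain

$$|\langle G\delta,r\rangle|+\theta|\langle p,r\rangle|\lesssim\varepsilon\sqrt A\,Z,\qquad\|Hp+r\|_G^2+\theta\|Hp+r\|^2\lesssim Z. \tag{7}$$

*The linear part.* We have

$$\langle G\delta,Hp\rangle=\langle\delta,p\rangle-s^{-1}\langle G\delta,p\rangle\overset{①}{\ge}\Delta+\tfrac12\|p\|^2-\sqrt{\Phi/s}\,\|p\|\ge\Delta+\tfrac14\|p\|^2-\Phi/s . \tag{8}$$

Here ① uses $G\preceq sI$ and the standard inequality $\langle\delta,p\rangle\ge\Delta+\frac12\|p\|^2$ for $1$-smooth convex functions.

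*The noise.* Since $M(p)\le\|p\|\le\sigma$, (2) gives $\mathbb E_t|\hat\zeta(k)|^2\le25\sigma^2\gamma_k/W$. By (5) and the choice of $s$,

$$\eta^2\,\mathbb E_t\big(\|\zeta\|_G^2+\theta\|\zeta\|^2\big)\lesssim\frac{\sigma^2s^{7/3}}{NT}\le\frac\theta T . \tag{9}$$

*Summation.* Expand $\Phi_{t+1}$, bound $\Delta_{t+1}$ by smoothness, and substitute (7)–(9). This gives

$$\mathbb E_t\mathcal E_{t+1}\le\Big(1+\frac2T\Big)\mathcal E_t-2\eta\Delta_t-\eta\Big(\tfrac12\|p\|^2+\theta\|p\|_H^2\Big)+C\eta(\varepsilon\sqrt A+\eta)Z+\frac{C\theta}T .$$

Choose the absolute constant in $\eta\le c$, and then $\varepsilon$, so that $C(\varepsilon\sqrt A+\eta)\le1/2$. The terms involving $p$ then have a nonpositive sum. Hence $Y_t=\mathcal E_t+2\eta\sum_{i<t}\Delta_i$ satisfies

$$\mathbb EY_{(t+1)\wedge\nu}\le(1+2/T)\,\mathbb EY_{t\wedge\nu}+C\theta/T .$$

It follows that $\mathbb EY_{T\wedge\nu}\le C_1\theta$, with an absolute constant $C_1\ge1$. Set $A=C_1/\beta$. By Markov's inequality, $Y_{T\wedge\nu}\le A\theta$ with probability at least $1-\beta$. On this event $\nu>T$, and

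$$\frac1T\sum_{t<T}\Delta_t\le\frac{A\theta}{2s}=\frac A2\,s^{-4\alpha/3}.$$

Convexity completes the proof. □

**Proof to Theorem 4:**

For $Q$, each message is a multiple of $v_\tau$, where $\tau$ maximizes the absolute partial sums of $a$. We may therefore take $\tau=\operatorname{argmax}_j|S_j|$.

(a) Let $m=\lfloor c_0d/\log^2N\rfloor$, so that $2\le m\le d/2$, and put $h=(dm)^{1/4}$. Then

$$\mathbb P(\tau\le m)\le\mathbb P\big(\max_{j\le m}|S_j|\ge h\big)+\mathbb P\big(\max_{j\le d}|S_j|<h\big)\overset{①}{\le}2e^{-h^2/2m}+Ce^{-cd/h^2}\lesssim e^{-c\sqrt{d/m}} .$$

The first term in ① is the Gaussian maximal inequality. For the second, cut the walk into blocks of length $\lceil h^2\rceil$. Each block sum lies in $[-2h,2h]$ with probability at most $\mathbb P(|\xi^1|\le2)<1$.

For a small enough $c_0$, we get $\mathbb P(\tau\le m)\le1/(2N)$. With probability at least $1/2$, all $N$ messages are then constant on the first $m$ coordinates. Take

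$$x_*^i=\frac{\min\{i,2m-i\}_+}{d\sqrt{2m}},$$

which belongs to $\mathcal X$. Its squared distance to any vector that is constant on the first $m$ coordinates is at least $(m^2-1)/(24d^2)\gtrsim\log^{-4}N$.

(b) Let $m=\lceil C_0d/\log^2N\rceil$, so that $2\le m\le d$, and again put $h=(dm)^{1/4}$. Partition $\{1,\dots,d\}$ into intervals $I$ with lengths in $[m,2m]$. Let $\pi_I=\mathbb P(\tau\in I)$.

*Every interval is selected often enough.* Let $m'=\lfloor m/2\rfloor$. Let $u$ equal $3h/m'$ on the first $m'$ indices of $I$, equal $-3h/m'$ on the next $m'$ indices, and vanish elsewhere. Its partial sums reach $3h$ inside $I$ and vanish outside $I$. Also, $\|u\|^2\le54h^2/m$.

Let $\mathcal B=\{\max_j|S_j|<h\}$. If $\xi-u\in\mathcal B$, then $\tau\in I$. Hence

$$\pi_I\overset{①}{\ge}e^{-\|u\|^2/2}\,\mathbb P(\mathcal B)\overset{②}{\ge}e^{-27h^2/m-\pi^2d/(8h^2)}\ge e^{-29\sqrt{d/m}}\ge N^{-1/8}$$

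for a large enough $C_0$. Here ① is a change of measure, using the symmetry of $\mathcal B$. For ②, embed the walk in a Brownian motion $X_t$, and stop the martingale $e^{\pi^2t/(8h^2)}\cos(\pi X_t/2h)$ on leaving $(-h,h)$.

*Approximation of $x_*$.* Write $x_*=\sum_j\kappa_jv_j$ with $\kappa=\sqrt d\,Qx_*$. Then $\|\kappa\|^2\le1/d$, and so $\|x_*\|\le\|\kappa\|_1\le1$. Put

$$\kappa_I=\sum_{j\in I}\kappa_j,\qquad z=\sum_I\kappa_I\,\mathbb E[v_\tau\mid\tau\in I].$$

At an index $i\in I$, the contributions of all other intervals to $x_*$ and to $z$ coincide. Thus $|x_*^i-z^i|\le2d^{-1/2}\sum_{j\in I}|\kappa_j|$. Cauchy–Schwarz gives $\|x_*-z\|^2\le16m^2/d^2\lesssim\log^{-4}N$.

For every vector $y$, Cauchy–Schwarz and Lemma 1 give

$$\langle z,y\rangle^2\le\Big(\sum_I\frac{\kappa_I^2}{\pi_I}\Big)\,\mathbb E\langle v_\tau,y\rangle^2\le N^{1/8}\|y\|_H^2 .$$

Hence $\|z\|_{H^{-1}}^2\le N^{1/8}$. Since $0\preceq\eta H\preceq I$ and $\lambda(1-\eta\lambda)^{2T}\le1/(\eta T)$ for $0\le\eta\lambda\le1$,

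$$\|(I-\eta H)^Tx_*\|^2\le2\|x_*-z\|^2+\frac{2N^{1/8}}{\eta T}\lesssim\log^{-4}N .$$

*The noise.* The recursion (6) also holds for $Q$, with $\mathbb E\|\zeta_t\|^2\lesssim(1+\mathbb E\|\delta_t\|^2)/W$. We have $\eta^2T/W=N^{-1/2}$. As in the proof of Theorem 2, it follows that $\max_t\mathbb E\|\delta_t\|^2\le C$, and that the noise contributes $O(N^{-1/2})$ to the final error. This proves (b). □
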